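# The Complexity of Mining Preferences from Superior and Inferior Examples: Two Dichotomies and Faster Exact Methods

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Unknown preferences on categorical attributes can be inferred from objects that a user marks as undominated (superior) or dominated (inferior). Jiang, Pei, Lin, Cheung and Han showed that deciding whether any preferences fit the marks is NP-complete. We determine where this hardness begins and how severe it is.

Fix $d'$ numeric attributes and $l\ge1$ attributes with unknown preferences. Suppose there are $n$ objects, $m$ inferior examples, and at most $k$ values in each of the $l$ attributes. The problem is polynomial if $l=1$ and $d'\le1$. In every other case it is NP-complete, even if all objects are marked, and under the Satisfiability Hypothesis it has no $2^{O(k^{2-\varepsilon})}\mathrm{poly}(n)$ algorithm for any $\varepsilon>0$. With parameter $m$, it is fixed-parameter tractable if $l=1$ and W[1]-hard otherwise.

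We also solve it in time $2^{(l/4-1/8+\varepsilon)k^2}\mathrm{poly}(n)$. Assuming two subexponential algorithms announced in 2026, we obtain time $2^{\varepsilon(k^2+m)}\mathrm{poly}(n)$, and $2^{\varepsilon k^2}\mathrm{poly}(n)$ when $l=1$, for every $\varepsilon>0$.

**Categories and Subject Descriptors:** H.2.8 [Database Management]: Data Mining

**General Terms:** Algorithms, Theory

**Keywords:** Preferences, skyline, partial orders, exact algorithms

## 1. INTRODUCTION

Consider a shop that sells laptops. All customers like a low price and a low weight, but they disagree about brands. A customer marks some laptops as beaten by no other laptop, and some as beaten by at least one. The shop wants a partial order on the brands that explains the marks.

Jiang et al. [11] formalized this task and called such an explanation a *satisfying preference set* (SPS). Their main theorem says that SPS existence is NP-complete, even with one attribute whose preference is unknown. They deduced that finding a simplest SPS is NP-hard and turned to greedy heuristics.

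That theorem leaves the shop with several questions. Does the problem stay hard if price is the only numeric attribute? Does it help that there are few brands, or few inferior examples? Must an exact method try all orders? In this paper, we answer these questions for every fixed number of attributes. We use the notation of the abstract.

First, we prove a dichotomy (Theorem 1). The problem is polynomial when $l=1$ and $d'\le1$. Otherwise it is NP-complete, even with all objects marked, and it encodes a Boolean formula of size $L$ using only $O(\sqrt L\log L)$ values per attribute. Under the Satisfiability Hypothesis, the power 2 in the running time $2^{O(k^2)}\mathrm{poly}(n)$ therefore cannot be lowered.

Second, we prove a dichotomy for the number of inferior examples (Theorems 2 and 3). For $l=1$, a simplest SPS can be found in time $(m+3)^m\mathrm{poly}(n)$. For $l\ge2$, existence is W[1]-hard.

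Third, we beat exhaustive search unconditionally (Theorems 4 and 5). There are $2^{k^2/4+o(k^2)}$ orders on $k$ values [12]. We show that at most $2^{k^2/8+o(k^2)}$ of them are maximal among those avoiding a given set of pairs, that this bound is tight, and that they can be listed in about that time.

Last, assuming the recently announced subexponential algorithms stated in Section 5, we make the constant in the exponent arbitrarily small when $l=1$ or $m=O(k^2)$ (Theorem 6).

Section 2 defines the problems and proves the hardness results. Section 3 discusses earlier work. Sections 4 and 5 present the algorithms, and Section 6 concludes.

## 2. PROBLEM ANALYSIS

Table 1 lists our notation. The pair $(d',l)$ and the number $\varepsilon>0$ are constants, and $\mathrm{poly}(n)$ denotes a polynomial in the input size.

| Notation | Meaning |
|---|---|
| $\mathcal O$, $n$ | The set of objects and its size |
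| $S$, $Q$ | The superior and the inferior examples |
| $m$ | The size of $Q$ |
| $d'$, $l$ | The numbers of determined and undetermined attributes |
| $k$ | The largest domain size of an undetermined attribute |

**Table 1: Notation.**

### 2.1 Problem Definition

We use the model of [11]. The objects are distinct points. The $d'$ *determined* attributes are numeric, and smaller values are better. We write $p\preceq_D o$ if $p$ is at least as good as $o$ on all of them. The $l\ge1$ *undetermined* attributes have domains $D_1,\dots,D_l$. We call $(d',l)$ the *type* of the instance.

An *order* always means a strict partial order, viewed as a set of pairs. Given orders $\prec_i$ on $D_i$, object $p$ *dominates* $o$ if $p\ne o$, $p\preceq_D o$, and for every $i$ either $p_i=o_i$ or $p_i\prec_i o_i$.

Let $S,Q\subseteq\mathcal O$ be disjoint. The tuple $(\prec_1,\dots,\prec_l)$ is an *SPS* if no object of $S$ is dominated and every object of $Q$ is dominated. An instance is *fully labelled* if $S\cup Q=\mathcal O$.

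**Problem 1 (SPS existence).** *Decide whether an SPS exists.*

**Problem 2 (Minimal SPS).** *Report that no SPS exists, or find one that minimizes*
$$\prod_{i=1}^l(|{\prec_i}|+|D_i|)-\prod_{i=1}^l|D_i|.\tag{1}$$

Problem 1 is in NP. Trying all relations solves both problems in time $2^{O(k^2)}\mathrm{poly}(n)$.

The Exponential Time Hypothesis has been reported false [5, 17, 22], so we do not use it. We use the following weaker assumption of Stearns and Hunt [19], which those algorithms do not contradict. It is equivalent to Weak ETH [16].

**Satisfiability Hypothesis (SH).** *For no $\varepsilon>0$ can CNF satisfiability on inputs of length $L$ be decided deterministically in time $O(2^{L^{1-\varepsilon}})$.*

### 2.2 The Tractable Types

**Lemma 1.** *For types $(0,1)$ and $(1,1)$, Problems 1 and 2 are solvable in polynomial time.*

**Proof.** Call the determined attribute the price, and take it to be constant if $d'=0$. For each value $c\in D_1$, let $o_c$ be the cheapest object with that value and $\mu(c)$ its price. Every other object with value $c$ is dominated by $o_c$ under every order. If one of these objects is superior, there is no SPS. Assume that none is.

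Let $I=\{c:o_c\in Q\}$. If $I$ is empty, the empty order is a minimal SPS. Otherwise, under any SPS, each $o_c$ with $c\in I$ is dominated by an undominated object. That object is $o_a$ for some $a\notin I$ with $\mu(a)\le\mu(c)$. Hence a cheapest value $a^*$ outside $I$ must exist and satisfy $\mu(a^*)\le\mu(c)$ for all $c\in I$.

If it does, then $\{(a^*,c):c\in I\}$ is an SPS. It is minimal because every SPS has a pair ending at each $c\in I$. ∎

### 2.3 Computational Complexity of the Other Types

A *menu* on a set $V$ of values is a pair $(X,Y)$ of disjoint subsets of $V$. An order on $V$ *solves* the menu if $X$ is exactly the set of elements of $X\cup Y$ with no predecessor in $X\cup Y$. A system of menus is *solvable* if one order solves all of them.

**Example 1 (Menus).** The menus $(\{a\},\{b\})$ and $(\{b\},\{c\})$ force $a\prec b\prec c$. Adding $(\{a,c\},\emptyset)$ makes the system unsolvable. Our reduction stores one bit in the choice between $a\prec b$ and $b\prec c$. ∎

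**Lemma 2.** *Fix a type other than $(0,1)$ and $(1,1)$. From at most $K$ menus on at most $K$ values, one can build in polynomial time a fully labelled instance of that type, with $k\le2K$ and $m\le K^2$, that has an SPS exactly when the system is solvable.*

**Proof.** Constant attributes do not affect dominance, so it suffices to treat types $(2,1)$ and $(0,2)$. Let the menus be $(X_j,Y_j)$.

For type $(2,1)$, create the object $(j,-j,v)$ for each $v\in X_j\cup Y_j$. It is superior if $v\in X_j$ and inferior otherwise. Objects with different $j$ are incomparable, so the SPSs are the solutions of the system.

For type $(0,2)$, first add a new value $z$ to every $X_j$, and add the menu $(\{z,v\},\emptyset)$ for every old value $v$. The new menus make $z$ incomparable with all other values, so solvability is unchanged. Now create the object $(v,j)$ for each member $v$ of menu $j$, labelled as before. If $j\prec_2j'$, then $(z,j)$ dominates the superior example $(z,j')$. Thus $\prec_2$ is empty in every SPS. With $\prec_2$ empty, the labels are correct exactly when $\prec_1$ solves the system. ∎

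In type $(0,2)$ every menu uses up a value. We must therefore encode about $K^2$ clauses in only $K$ menus, so clauses have to share menus.

Consider a CNF formula whose clauses are nonempty and do not repeat a variable. A *layout* gives each variable $x$ a row $\rho(x)$ and each clause $C$ a column $\kappa(C)$, so that distinct occurrences $(x,C)$ lie in distinct cells $(\rho(x),\kappa(C))$.

The *trace* of a clause is the set of rows of its variables. A variable $x$ has a trace $\{\kappa(C),\kappa(C')\}$ for each clause $C$ containing $x$ and each clause $C'$ containing $\neg x$. The *size* of a layout is the total number of rows, columns and distinct traces.

**Lemma 3.** *From a formula with a layout of size $K$, one can build in polynomial time a system of $O(K)$ menus on $O(K)$ values that is solvable exactly when the formula is satisfiable.*

**Proof.** Take a value $b_\rho$ for each row and two values $a_\kappa,c_\kappa$ for each column. Use the following menus.

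1. $(\{b_\rho:\text{all }\rho\},\emptyset)$, $(\{c_\kappa:\text{all }\kappa\},\emptyset)$, and $(\{a_\kappa,c_\kappa\},\emptyset)$ for every $\kappa$.
2. For each variable trace $R$, the menu $(\{a_\kappa:\kappa\in R\},\ \{b_{\rho(x)}:x\text{ has trace }R\})$.
3. For each clause trace $R$, the menu $(\{b_\rho:\rho\in R\},\ \{c_{\kappa(C)}:C\text{ has trace }R\})$.

Suppose the formula has a satisfying assignment. Call a cell *good* if it holds an occurrence whose literal is true. Put $b_\rho\prec c_\kappa$ for good cells and $a_\kappa\prec b_\rho$ for all other cells. Also put $a_\kappa\prec c_{\kappa'}$ whenever $\kappa\neq\kappa'$.

Any chain $a_\kappa\prec b_\rho\prec c_{\kappa'}$ has $\kappa\ne\kappa'$, so this is an order. It solves the menus in 1. It solves those in 2 because, of two opposite occurrences of a variable, one lies in a cell that is not good. It solves those in 3 because every clause has a true literal.

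Conversely, let $\prec$ solve the system. By 1, the $b$'s are pairwise incomparable, and so are the $c$'s. *Select* the occurrence $(x,C)$ if $b_{\rho(x)}\prec c_{\kappa(C)}$. By 3, every clause has a selected occurrence.

Suppose opposite occurrences $(x,C)$ and $(x,C')$ are both selected. By 2, we have $a_\kappa\prec b_{\rho(x)}$ for some $\kappa\in\{\kappa(C),\kappa(C')\}$. Then $a_\kappa\prec c_\kappa$, contradicting 1. Hence the selected literals can all be made true. ∎

To obtain a small layout we use Beneš's routing theorem (see [14, Section 3.2]). It states that for every permutation $\pi$ of $\{0,1\}^h$, one can compute in time $2^{O(h)}$ permutations $\pi_0=\mathrm{id},\pi_1,\dots,\pi_{2h}=\pi$ such that $\pi_{\tau-1}(v)$ and $\pi_\tau(v)$ always differ at most in coordinate $i_\tau=\min(\tau,2h+1-\tau)$.

**Lemma 4.** *A CNF formula of length $L$ can be transformed in polynomial time into an equisatisfiable formula with a layout of size $O(\sqrt L\log L)$.*

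**Proof.** By the usual splitting of clauses and copying of variables, assume that there are $O(L)$ variables and clauses, that each clause has at most three variables, and that each variable occurs at most three times. Choose $h=2t\ge2$ with $2^h=O(L)$ large enough to give the variables distinct addresses in $\{0,1\}^h$, and likewise the clauses.

*Routing.* Divide the occurrences into nine classes, according to their rank within their variable and their rank within their clause. Each class is a partial injection from variable addresses to clause addresses. Extend it to a permutation and route it. Each occurrence $e=(x,C)$ then has a walk $v_{e,0},\dots,v_{e,2h}$ from the address of $x$ to that of $C$. At each time $\tau$, at most nine walks are at any one address.

Let $x_{e,0}=x$. For $1\le\tau\le2h$, add a variable $x_{e,\tau}$ and two clauses expressing $x_{e,\tau-1}\leftrightarrow x_{e,\tau}$. In $C$, replace $x$ by $x_{e,2h}$. The new formula is equisatisfiable, and each variable occurs at most six times.

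*Positions.* Let $G$ be the graph on $\{0,\dots,2h\}\times\{0,1\}^t$ in which $(\tau-1,u)$ and $(\tau,w)$ are adjacent if $u$ and $w$ differ at most in the coordinate congruent to $i_\tau$ modulo $t$. It has $O(\sqrt L\log L)$ vertices and maximum degree at most four.

If $v_{e,\tau}$ has halves $v'$ and $v''$, give $x_{e,\tau}$ the *position* $((\tau,v'),(\tau,v''))$, a pair of vertices of $G$. Give the two clauses linking $x_{e,\tau-1}$ to $x_{e,\tau}$ the position of $x_{e,\tau}$. Give each original clause the common position of its new variables. Each position holds at most nine variables. Moreover, the positions of a clause and of any of its variables are equal or adjacent in both coordinates.

*Rows and columns.* The provisional row of a variable is the first coordinate of its position. The provisional column of a clause is the second coordinate of its position. For an occurrence in the provisional cell $(\alpha,\beta)$, the variable has one of at most five positions. So each provisional cell holds $O(1)$ occurrences.

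Join two distinct variables if they have occurrences in a common provisional cell, and do the same for clauses. Both graphs have bounded degree, so they can be properly coloured with $O(1)$ colours. The final row of a variable is its provisional row together with its colour, and final columns are defined in the same way. Two occurrences in one provisional cell differ in their variable or in their clause, so they receive different final cells.

The numbers of rows and columns are $O(\sqrt L\log L)$. Every trace consists of at most three rows, or two columns, whose provisional parts lie in one closed neighbourhood of $G$. Each vertex of $G$ therefore accounts for $O(1)$ traces. ∎

**Theorem 1 (Dichotomy).** *Fix a type $(d',l)$.*

*(a) If $l=1$ and $d'\le1$, Problems 1 and 2 are solvable in polynomial time.*

*(b) Otherwise, SPS existence is NP-complete on fully labelled instances. Under SH, these instances cannot be decided in time $2^{O((k^2+m)^{1-\varepsilon})}\mathrm{poly}(n)$ for any $\varepsilon>0$. In particular, they cannot be decided in time $2^{O(k^{2-\varepsilon})}\mathrm{poly}(n)$.*

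**Proof.** Part (a) is Lemma 1. Lemmas 4, 3 and 2 reduce a formula of length $L$, in polynomial time, to a fully labelled instance with $k^2+m=O(L\log^2L)$. For $0<\varepsilon<1$, the stated running time would decide satisfiability in time $O(2^{L^{1-\varepsilon/2}})$. ∎

### 2.4 Few Inferior Examples

**Theorem 2.** *For every fixed type with $l\ge2$, SPS existence is W[1]-hard with parameter $m$, even on fully labelled instances.*

**Proof.** It suffices to treat type $(0,2)$. We reduce from Multicoloured Clique, which is W[1]-hard [7]. Its input is a graph with vertex set $V=V_1\sqcup\dots\sqcup V_m$, and it asks for a clique with one vertex in each class.

Both attributes have the domain $V\cup\{u_1,\dots,u_m,z_1,\dots,z_m\}$. The inferior examples are the objects $(u_i,u_i)$. The superior examples are:

- $(v,v)$ for $v\in V$, and $(v,w)$ for nonadjacent $v,w$ in different classes;
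- $(u_i,u_j)$ for $i\ne j$;
- $(x,z_i)$ and $(z_i,x)$ for $x\in\{u_i\}\cup(V\setminus V_i)\cup\{z_1,\dots,z_m\}$.

Given a clique $v_1,\dots,v_m$, let both orders be $\{(v_i,u_i):1\le i\le m\}$. Then $(v_i,v_i)$ dominates $(u_i,u_i)$. A dominator of a superior example would have the form $(v_i,u_j)$, $(u_i,v_j)$, $(v_i,v_j)$, $(v_i,z_i)$ or $(z_i,v_i)$ with $i\ne j$. None of these is an object.

Conversely, take an SPS and suppose $x\prec_1u_i$. If $x=u_j$, then $(u_j,u_j)$ dominates $(u_i,u_j)$. If $x$ is any other value outside $V_i$, then $(x,z_i)$ dominates $(u_i,z_i)$. Hence $x\in V_i$, and the same holds for $\prec_2$.

A dominator of $(u_i,u_i)$ thus has both coordinates in $V_i\cup\{u_i\}$, so it is $(v_i,v_i)$ for some $v_i\in V_i$. If $v_i$ and $v_j$ were nonadjacent for some $i\neq j$, then $(v_i,v_j)$ would dominate $(u_i,u_j)$. So the $v_i$ form a clique. ∎

## 3. RELATED WORK

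The closest work is [11]. It states NP-completeness without specifying the number of determined attributes. Its full proofs are in a technical report that we have not consulted, so NP-hardness of some individual types may already follow from them. Its exact method tries one dominator for each inferior example and takes about $n^m$ steps. We know of no earlier classification by type, and no earlier bounds in $k$ or $m$ beyond exhaustive search.

Mindolin and Chomicki [15] also learn from superior and inferior examples and prove NP-completeness. In their setting the attribute orders are known and the relative importance of the attributes is learnt. In choice theory, solving a menu system is a form of quasi-transitive rationalizability, studied by Bossert et al. [3]. Demuynck [6] proves NP-completeness for rationalizing Pareto optimal choices from many choice sets. Different from that setting, our type $(0,2)$ has a single set of objects.

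Several of our tools are borrowed. Colouring a sparse formula so that each cell receives one occurrence follows the use of harmonious colourings by Agrawal et al. [1]. Routing a formula through a switching network is familiar from proof checking [18]. Hitting all large intervals with a small sample adapts an idea of Ullman and Yannakakis [21].

Our count of maximal orders follows the plan by which Balogh and Petříčková [2] count maximal triangle-free graphs. The additional difficulty is that transitivity produces implications as well as conflicts, and we handle it by extending the theorem of Hujter and Tuza [9]. Chakraborty et al. [4] find one maximal transitive subrelation in polynomial time, whereas we need all maximal orders.

Kundu et al. [13] transfer the new satisfiability algorithms to other problems by reductions with few variables. Section 5 follows this approach, using inclusion–exclusion and the sparsification lemma [10].

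## 4. TWO EXACT METHODS

The methods in this section remain valid when the determined attributes carry arbitrary known partial orders.

Let $l=1$. If a superior example is dominated by an object with the same value in $D_1$, there is no SPS. Inferior examples dominated in this way need no further attention. Let $F$ be the set of pairs $(p_1,s_1)$ with $s\in S$, $p\preceq_Ds$ and $p_1\ne s_1$. For each remaining $q\in Q$, let $T_q=\{p_1:p\preceq_Dq\}\setminus\{q_1\}$. An order is then an SPS exactly when

$$\text{it avoids }F\text{ and, for each remaining }q,\text{ contains a pair }(a,q_1)\text{ with }a\in T_q.\tag{2}$$

We call such an $a$ a *witness* of $q$.

### 4.1 Choosing Witnesses for Inferior Objects

**Theorem 3.** *For $l=1$, Problems 1 and 2 are solvable in time $(m+3)^m\mathrm{poly}(n)$.*

**Proof.** A minimal SPS is the transitive closure of one witness pair for each remaining $q$. Let $H$ be the set of their values $q_1$, so $|H|\le m$. For each $q$, guess either its witness in $T_q\cap H$ or that its witness lies outside $H$. Let $Z$ be the set of examples of the second kind. Let $P$ be the transitive closure of the guessed pairs. Reject the guess if $P$ has a cycle or meets $F$.

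For $Y\subseteq Z$, let $\mathrm{up}(Y)$ consist of the values $q_1$ with $q\in Y$ and their successors in $P$. For $a\notin H$, set $\mathrm{cost}(a,Y)=|\mathrm{up}(Y)|$ if $a\in T_q$ for all $q\in Y$ and $\{a\}\times\mathrm{up}(Y)$ avoids $F$. Otherwise set $\mathrm{cost}(a,Y)=\infty$.

No witness pair ends outside $H$. So if each $a\notin H$ is the witness of the examples in $Y_a$, the full closure is the disjoint union of $P$ and the sets $\{a\}\times\mathrm{up}(Y_a)$, and it has no cycle. It remains to minimize $\sum_a\mathrm{cost}(a,Y_a)$ over partitions of $Z$ into possibly empty sets $Y_a$.

Dynamic programming over the values $a$ and the subsets of $Z$ does this in time $3^{|Z|}\mathrm{poly}(n)$. The sum of $3^{|Z|}$ over all guesses is at most $(m+3)^m$. ∎

### 4.2 Listing the Maximal Orders Allowed by Superior Objects

Call an order *$F$-maximal* if it is inclusion-maximal among the orders avoiding $F$. By (2), if an SPS exists, then an $F$-maximal one exists.

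A *frame* is a triple $(<,U,P_0)$. Here $<$ is a linear order on the $k$ values, $U$ and $P_0$ are disjoint sets of $<$-increasing pairs, and $U$ is triangle-free as an undirected graph. By Mantel's theorem, $|U|\le k^2/4$. A frame *covers* an order $P$ if $<$ extends $P$ and $P\setminus U=P_0$.

We use the triangle removal lemma with bounded complexity [8, Theorem 1.3]. For every $\gamma>0$ there are $\delta>0$ and $M$ with the following property. For every graph on $k$ vertices with fewer than $\delta k^3$ triangles, there are a partition of the vertices into $M$ parts and a triangle-free graph $U$, complete or empty between each pair of parts, that contains all but at most $\gamma k^2$ of its edges.

**Lemma 5.** *For every $\eta>0$, one can list in time $O(2^{\eta k^2})$ a family of frames that covers all orders on $k$ values.*

**Proof.** We may assume that $k$ is large. Let $P$ be an order with linear extension $<$. Call $(a,c)\in P$ *long* if at least $\sqrt k$ values lie strictly between $a$ and $c$ in $P$, and *short* otherwise.

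A sample of $\lceil3\sqrt k\ln k\rceil$ independent random values misses the interval of a given long pair with probability at most $k^{-3}$. So some set $A$ of at most this size meets all these intervals. Let $P_A$ consist of the pairs $(a,c)$ such that $(a,b),(b,c)\in P$ for some $b\in A$. Then $P_A\subseteq P$, and $P_A$ contains every long pair.

Every triangle of short pairs is a chain whose outer pair is short. There are therefore at most $k^{5/2}$ such triangles. The removal lemma gives a triangle-free graph $U$, which we orient along $<$, such that the set $R$ of short pairs outside $U$ has size at most $\gamma k^2$. Now
$$P\setminus U=(P_A\setminus U)\cup R.$$

The frame is thus determined by four pieces of data:

- the linear order, with $k!$ choices;
- $A$ and the pairs of $P$ incident with it, with $2^{O(k^{3/2}\log k)}$ choices;
- $U$, with at most $M^k2^{M^2}$ choices;
- $R$, with at most $\sum_{j\le\gamma k^2}\binom{k^2}{j}$ choices.

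The last number is at most $2^{\eta k^2/2}$ for small enough $\gamma$. Enumerate all choices and discard those that do not give a frame. ∎

In a graph, let $N(v)$ be the set of neighbours of $v$, and let $N[I]$ consist of the set $I$ and all its neighbours. Hujter and Tuza [9] proved that a triangle-free graph on $\nu$ vertices has at most $2^{\nu/2}$ maximal independent sets. We need this bound under a weaker condition.

**Lemma 6.** *Let $\Gamma$ be a graph on $\nu$ vertices. Suppose that for every independent set $I$, including the empty set, no component of $\Gamma-N[I]$ is a triangle. Then $\Gamma$ has at most $2^{\nu/2}$ maximal independent sets.*

**Proof.** The condition is inherited by each $\Gamma-N[I]$. We use induction on $\nu$, the case $\nu=0$ being trivial.

Suppose a component $C$ is a cycle. It is not a triangle, so it has at most $2^{|C|/2}$ maximal independent sets by [9]. Also $\Gamma-C=\Gamma-N[I]$ for a maximal independent set $I$ of $C$. The bound follows by induction.

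Otherwise, choose a vertex $v$ of minimum degree $r$. If $r=2$, choose it to have a neighbour of degree at least three, which is possible because no component is a cycle. Every maximal independent set contains some $u\in N[v]$. By induction on the graphs $\Gamma-N[u]$, the number of such sets is at most
$$2^{\nu/2}\sum_{u\in N[v]}2^{-(\deg u+1)/2}.$$
For $r\ne2$, the sum is at most $(r+1)2^{-(r+1)/2}\le1$. For $r=2$, it is at most $2\cdot2^{-3/2}+2^{-2}<1$. ∎

**Lemma 7.** *Given a frame and $F$, one can list in time $2^{k^2/8}\mathrm{poly}(k)$ a family of orders containing every $F$-maximal order that the frame covers.*

**Proof.** Assume that $P_0$ avoids $F$, since otherwise there is nothing to list. Call $X\subseteq U$ a *solution* if $P_0\cup X$ is transitive and avoids $F$. Every solution gives an order. So if the frame covers an $F$-maximal order $P$, then $P\cap U$ is an inclusion-maximal solution. We list all maximal solutions.

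*Reduction to binary clauses.* Treat the pairs of $U$ as Boolean variables. All other pairs have truth values fixed by $P_0$. Avoiding $F$ gives unit clauses. Transitivity gives the clause $\neg(a,b)\vee\neg(b,c)\vee(a,c)$ for each $a<b<c$, and at most two of these three pairs belong to $U$.

Substitute the fixed values and apply unit propagation, stopping if a contradiction appears. The remaining clauses are *implications* $e\to f$ and *conflicts* $\neg e\vee\neg f$. Each conflict is between two pairs of the form $(a,b)$ and $(b,c)$.

No three variables are pairwise in conflict. Indeed, write them as $(a_i,b_i)$ with $a_1\le a_2\le a_3$. A conflict between the $i$-th and the $j$-th, for $i<j$, means $b_i=a_j$. This would give $a_2=b_1=a_3=b_2$, although $a_2<b_2$.

*The conflict graph.* Let $e^*$ be the set of variables reachable from $e$ by implications, including $e$. If $e^*$ contains two conflicting variables, then $e$ is false in every solution. Set all such variables to false. Any variable implying one of them is also among them, so this only deletes clauses.

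On the remaining variables, define a graph $\Gamma$ by joining $e$ and $f$ if a member of $e^*$ conflicts with a member of $f^*$. It has no loops, and
$$f\in e^*\quad\Longrightarrow\quad N(f)\subseteq N(e).\tag{3}$$
Every solution, restricted to these variables, is independent in $\Gamma$. By (3), every maximal independent set is closed under implications, and hence gives a solution. So the maximal solutions correspond exactly to the maximal independent sets of $\Gamma$.

*Counting.* Suppose that $I$ is independent and that a component of $\Gamma-N[I]$ is a triangle. Take two of its vertices $e_1,e_2$, and conflicting variables $f_1\in e_1^*$ and $f_2\in e_2^*$.

Then $f_1$ is adjacent to $e_2$, so $f_1\notin I$. By (3), $f_1$ has no neighbour in $I$. Hence $f_1$ belongs to the triangle. It is not adjacent to $e_1$, since (3) would then give a loop at $e_1$. Therefore $f_1=e_1$, and by symmetry $f_2=e_2$. The three vertices are thus pairwise in conflict, which is impossible.

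By Lemma 6, $\Gamma$ has at most $2^{|U|/2}\le2^{k^2/8}$ maximal independent sets. They can be listed in polynomial time per set [20]. ∎

**Theorem 4 (Maximal orders).** *For every $\varepsilon>0$ and every $F$, a family of orders containing all $F$-maximal orders on $k$ values can be listed in time $O(2^{(1/8+\varepsilon)k^2})$. For some $F$, there are at least $2^{k^2/8-O(k)}$ such orders.*

**Proof.** For the first claim, apply Lemma 7 to each frame from Lemma 5.

For the second, take the values of Lemma 3 with $\lfloor k/4\rfloor$ columns and $k-2\lfloor k/4\rfloor$ rows. Let $F$ forbid all pairs except those of the forms $(a_\kappa,b_\rho)$, $(b_\rho,c_\kappa)$, and $(a_\kappa,c_{\kappa'})$ with $\kappa\ne\kappa'$. Each choice of good cells defines a different order, as in that lemma. The order is $F$-maximal, since adding any further allowed pair forces some $a_\kappa\prec c_\kappa$. ∎

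**Theorem 5.** *For every fixed $l$ and $\varepsilon>0$, SPS existence can be decided in time $2^{(l/4-1/8+\varepsilon)k^2}\mathrm{poly}(n)$.*

**Proof.** By Lemma 5, trying all subsets of $U$ in each frame lists all orders on one attribute in time $2^{(1/4+\eta)k^2}\mathrm{poly}(k)$. Enumerate the orders of $l-1$ attributes in this way and regard those attributes as determined. For the last attribute, compute $F$ and test each order listed by Theorem 4. ∎

## 5. A SATISFIABILITY-BASED METHOD

This section uses two assumptions.

**(A1)** *For all fixed $w$ and $\delta>0$, the satisfying assignments of a $w$-CNF formula on $\nu$ variables can be counted in time $O(2^{\delta\nu})$.*

**(A2)** *For every $\delta>0$ there is a constant $C$ with the following property. Satisfiability of a system of Boolean constraints given by truth tables, with largest arity $B$ and sum of arities $W$, can be decided in time $C^B2^{\delta W}$ times a polynomial in the input size.*

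Assumption (A1) is Corollary 2 of the preprint [22]. Assumption (A2) is the Boolean decision case of its Theorem 1, with the width of a constraint read as its arity. We have not verified that preprint, so we keep both as explicit assumptions. No other section depends on them.

**Theorem 6.** *Fix $l$ and $\varepsilon>0$.*

*(a) Under (A1), Problems 1 and 2 are solvable in time $2^{\varepsilon(k^2+m)}\mathrm{poly}(n)$.*

*(b) Under (A2), if $l=1$, both are solvable in time $2^{\varepsilon k^2}\mathrm{poly}(n)$, whatever the value of $m$.*

**Proof.** Use a variable for each possible statement $a\prec_ib$ with $a\ne b$. Asymmetry and transitivity are expressed by clauses of width at most three.

The sizes $|{\prec_i}|$ can be computed by adder circuits with $O(k^2)$ gates. Encoding each gate by one uniquely determined variable lets us prescribe these sizes without multiplying solutions. Expression (1) depends only on the size vector, and there are polynomially many such vectors. It therefore suffices to decide existence for a prescribed size vector, with some variables fixed. A minimal SPS is then recovered one variable at a time.

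(a) For $p\ne o$ with $p\preceq_Do$, the statement that $p$ dominates $o$ is a conjunction $\Delta(p,o)$ of at most $l$ variables. For each $s\in S$, add all clauses $\neg\Delta(p,s)$. For each $q\in Q$, add a variable $y_q$ and all clauses $\neg y_q\vee\neg\Delta(p,q)$.

Fix orders that respect the superior examples, and let $Z$ be the set of inferior examples that they leave undominated. The permitted assignments to $y$ are those whose support is a subset of $Z$. Their sum with signs $(-1)^{|y|}$ is 1 if $Z$ is empty and 0 otherwise.

The number of SPSs is thus the number of solutions with $|y|$ even minus the number with $|y|$ odd. A parity circuit adds $O(m)$ variables. We obtain two formulas of width at most $\max(3,l+1)$ on $O(k^2+m)$ variables, and apply (A1).

(b) Use formulation (2). The order axioms, the avoidance of $F$, the prescribed size and the fixed variables form a 3-CNF formula on $O(k^2)$ variables. By the sparsification lemma [10], for every $\eta>0$ it can be rewritten in time $2^{\eta k^2}\mathrm{poly}(k)$ as an equivalent disjunction of at most $2^{\eta k^2}$ 3-CNF formulas on the same variables, each with $O_\eta(k^2)$ clauses.

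To each of these formulas add one constraint per value $c$, stating that all remaining inferior examples with value $c$ have a witness. This constraint involves only the $k-1$ variables $a\prec c$, and its table can be computed in time $2^k\mathrm{poly}(n)$. Each resulting system has $B\le\max(3,k)$ and $W=O_\eta(k^2)$. Take $\eta=\varepsilon/3$, and then apply (A2) with $\delta$ sufficiently small. ∎

## 6. CONCLUSIONS

In this paper, we classified SPS existence for every fixed number of numeric and undetermined attributes. It is polynomial for two types and NP-complete for all others, where SH rules out lowering the power of $k$ in the exponent below 2. Unless FPT = W[1], it is fixed-parameter tractable in the number of inferior examples exactly when one attribute is undetermined. We also improved on exhaustive search, unconditionally by a factor of $2^{(1/8-\varepsilon)k^2}$, and further under (A1) and (A2).

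These bounds are asymptotic, and we do not claim that the methods of Sections 4.2 and 5 are practical. We leave open whether time $2^{\varepsilon k^2}\mathrm{poly}(n)$ is achievable when $l\ge2$ and $m$ is much larger than $k^2$.
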